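\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Root-$n$ estimation and nonparametric identification of joint models with time-homogeneous diffusion covariates observed only at the event time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint models in which the covariate is recorded once, at the event, and never for a censored subject. Zheng, Zhao and Zhang (2018) treated parametric covariate processes of bounded variation and left Brownian motion and its variants open. We take the covariate to be a time-homogeneous diffusion with no parametric form for its drift, volatility or entry law. Suppose that the coordinates evolve independently given their entry values, and that the coefficients and the baseline hazard are sufficiently smooth. Suppose also that either the entry law has bounded support and the drifts are bounded above on the positive half-line, or the covariate is scalar with a Gaussian-type entry law and a nonzero regression coefficient. Then the Cox coefficient and the cumulative baseline hazard have root-$n$ asymptotically normal estimators. No rank or identifiability condition is assumed. At points where the event time and the covariate are locally dependent, we also obtain the minimax rates for the volatility and the drift. They coincide with the known rates for a scalar diffusion sampled at regular intervals. Finally, for scalar diffusions with singular entry laws and for two classes of reversible multivariate diffusions started at a point, the whole model is identified with an unspecified relative risk function, provided that all events are observed or the log relative risk is bounded.
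\end{abstract}

\section{Introduction}

A joint model of longitudinal and event-time data combines a hazard with a law for the covariate path. In this paper it has the form
\begin{equation}\label{model}
\begin{aligned}
&k(t,Z(t))=\lambda(t)\,r(Z(t)),\\
&dZ(t)=\mu(Z(t))\,dt+\{2A(Z(t))\}^{1/2}\,dW(t),\qquad Z(0)\sim\nu .
\end{aligned}
\end{equation}
Here $k$ is the conditional hazard of the event time $T$, $\lambda$ is the baseline hazard, $r$ is the relative risk, and $W$ is a $p$-dimensional Brownian motion. The Cox model is the case $r(x)=\exp(b^\top x)$. Hazards driven by diffusing covariates go back at least to \citet{WM}.

The available methods depend on how much of the path is recorded. If all of it is, partial likelihood estimates $b$ without a model for $Z$ \citep{Cox,AG}. With repeated measurements one fits a model for the trajectory together with the hazard \citep{WT,TD,ZC,DGM}. Hospital discharge files and consumer loan records often contain much less. With follow-up ending at $\tau$, the data are
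\begin{equation}\label{data}
(T_i,Z_{T_i})\ \text{ if }T_i\le\tau,\qquad\text{only the fact that }T_i>\tau\ \text{ otherwise},\qquad i=1,\dots,n,
\end{equation}
where $Z_{T_i}$ is the covariate of subject $i$ at that subject's event. No risk set is ever observed.

\citet{ZhangZZ} and \citet{ZhengZZ} proposed likelihood methods for data of this type. Their covariate processes have bounded variation and dynamics of a specified form. The second paper lists Brownian motion and its variants as an open case. Section 5.3 of the first names identification and computation as the two obstacles.

The difficulty is that the density of $(T,Z_T)$ is the product of the hazard and the covariate density of the survivors. Many events at a given covariate value may mean that the value is dangerous, or merely that it is common. A parametric model for $Z$ can separate these explanations, but such a model is hard to defend when no path has been seen. We show that, for diffusions, time-homogeneity can replace it. There are three results.

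\begin{enumerate}
\item In the Cox model, $b$ and $\Lambda(t)=\int_0^t\lambda$ are estimable at rate $n^{-1/2}$ with nonparametric drift, volatility, entry law and baseline hazard (Theorem \ref{thm1}). We assume smooth coefficients, coordinates that evolve independently given their entry values, and one of two conditions on the entry law and drift (C1--C3 below). The result holds uniformly over this class, with no exceptional baseline hazards. The estimator involves no simulation and no differential equation solver.
\item In the same class, let the volatility have smoothness $s$ and the drift smoothness $s-1$. At points of local dependence, their minimax rates are $n^{-s/(2s+3)}$ and $n^{-(s-1)/(2s+3)}$ (Theorem \ref{thm2}). \citet{GHR} found the same exponents for a reflected scalar diffusion observed at $n$ regularly spaced times.
\item The log-linear form of $r$ is not needed for identification. For scalar diffusions with singular entry laws, and for two classes of reversible diffusions in $\R^p$ started at a point, the law of the data determines $A$, $\mu$, $\nu$ and $k$. It suffices that all events be observed, or that $\log r$ be bounded, or that it be linear (Theorem \ref{thm3}). Here the coordinates may interact.
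\end{enumerate}

Two lines of work on inverse problems are close to ours. \citet{NS} recover a diffusivity from killing positions when the killing rate is known and sufficiently small. We use the killing times as well, and the killing rate is the main unknown. \citet{Guan} identify a gradient drift and a constant diffusivity from the time marginals of a process without killing. Like them we subtract two forward equations, but here the marginals are not observed. We also borrow the idea of moment conditions built from a generator \citep{HS}, the transform of \citet{Doob}, and the method of \citet{Newey} for functionals of kernel estimators.

Section 2 specifies the model and the estimators. Section 3 states the large sample results. Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Model Specification \& Estimation}

\subsection{Model Specification}

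Let $L=\sum_{i,j}A_{ij}\partial_i\partial_j+\mu^\top\nabla$ be the generator of $Z$. Given the path, $\Pr(T>t\mid Z)=\exp\{-\int_0^tk(t',Z(t'))\,dt'\}$. Define
\[
u(t,x)\,dx=\Pr(Z(t)\in dx,\ T>t),\qquad S(t)=\int u(t,x)\,dx,\qquad f=ku .
\]
Then $f$ is the density of $(T,Z_T)$. The law of \eqref{data} determines $f$ and $S$ on $(0,\tau)$. The survivor density solves the forward equation
\begin{equation}\label{forward}
\partial_tu+f=\nabla\cdot J,\qquad J_i=\sum_j\partial_j(A_{ij}u)-\mu_iu .
\end{equation}

For the rest of this section, $r(x)=e^{b^\top x}$, $A=\operatorname{diag}(a_j(x_j))$ and $\mu=(\mu_j(x_j))_{j\le p}$. The coordinates may be dependent at entry, and survival creates further dependence. Given an index $j$, we write $z=x_j$, and a bar denotes integration over the other coordinates $x_{-j}$. A prime denotes $\partial_z$ and a dot denotes $\partial_t$.

\subsection{Reconstructed risk sets and a determinant identity}

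A trial value $\beta$ of $b$ determines a baseline hazard and a survivor density, because the latter must have mass $S(t)$. They are
\begin{equation}\label{trial}
\lambda_\beta=\frac{g_\beta}{S},\qquad u_\beta=\frac{e^{-\beta^\top x}f}{\lambda_\beta},\qquad\text{where}\quad g_\beta(t)=\int e^{-\beta^\top x}f(t,x)\,dx .
\end{equation}
In particular $\lambda_b=\lambda$ and $u_b=u$. We test whether $u_\beta$ moves as a time-homogeneous diffusion would. Put
\[
f_{\beta j}(t,z)=\int e^{-\beta^\top x}f(t,x)\,dx_{-j},\qquad F_{\beta j}(t,z)=\int_z^\infty f_{\beta j}(t,z')\,dz' .
\]
For $\psi\in C_c^\infty(0,\tau)$ define
\begin{equation}\label{UG}
\begin{aligned}
U_\psi(z;\beta)&=\int\psi f_{\beta j}\,dt,\\
G_\psi(z;\beta)&=\int\Big\{\Big(\dot\psi+\psi\frac{\dot g_\beta}{g_\beta}+\psi\frac{g_0}{S}\Big)F_{\beta j}-\psi\frac{g_\beta}{S}F_{0j}\Big\}\,dt .
\end{aligned}
\end{equation}
Since $\dot S=-g_0$, integration by parts gives
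\begin{equation}\label{UG2}
U_\psi=\int\psi\lambda_\beta\bar u_\beta\,dt,\qquad
G_\psi=-\int\psi\lambda_\beta\int_z^\infty(\partial_t\bar u_\beta+\bar f)\,dz'\,dt .
\end{equation}
Integrating \eqref{forward} over $\{x_j>z\}$ shows that
\begin{equation}\label{flux}
G_\psi=(a_jU_\psi)'-\mu_jU_\psi\qquad\text{when }\beta=b .
\end{equation}
Thus $G_\psi$ is a combination of $U_\psi$ and $U_\psi'$ whose coefficients do not depend on $\psi$. Three test functions eliminate these coefficients. Call $\iota=(j,\chi,\psi_1,\psi_2,\psi_3)$, with $\chi\in C_c^\infty(\R)$, a \emph{test tuple}, and set
\begin{equation}\label{Psi}
\Psi_\iota(\beta)=\int\chi(z)\,\det\big(U_{\psi_i},\ U'_{\psi_i},\ G_{\psi_i}\big)_{i=1,2,3}\,dz .
\end{equation}
This is a functional of the observed law, and $\Psi_\iota(b)=0$.

\subsection{Estimation procedure}\label{procedure}

Fix a finite list of test tuples, and let $\Psi$ be the vector of the corresponding functionals. The constants $s>6$ and $M$ are those of Section 3. Let $K\in C_c^\infty(\R)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_h=h^{-1}K(\cdot/h)$ and $h=n^{-\kappa}$, where $1/s<\kappa<1/6$.

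\medskip\noindent\textbf{Step 1.} Let $\hat S$ be the empirical survival function, and let
\[
\hat f_{\beta j}(t,z)=\frac1n\sum_{i:\,T_i\le\tau}e^{-\beta^\top Z_{T_i}}K_h(t-T_i)\,K_h(z-Z_{T_i,j}).
\]
Integrate in $z$ to get $\hat F_{\beta j}$ and $\hat g_\beta$. Substitute in \eqref{UG} and \eqref{Psi} to get $\hat U$, $\hat G$ and $\hat\Psi$.

\medskip\noindent\textbf{Step 2.} Let $\hat b$ minimize $|\hat\Psi(\beta)|$ over $B=\{|\beta|\le M+1\}$. Set $\hat b=0$ if an estimated denominator vanishes.

\medskip\noindent\textbf{Step 3.} Put
\[
\hat\Lambda(t)=\sum_{i:\,T_i\le t}\frac{e^{-\hat b^\top Z_{T_i}}}{\#\{l:T_l\ge T_i\}} .
\]

Smoothing is over time and one coordinate, whatever the dimension $p$.

\section{Large Sample Properties}

Fix $\tau<\infty$, $M\ge1$ and a noninteger $s>6$. We write $C^s$ for the H\"older space. Estimation uses the following conditions.

\medskip\noindent\textbf{C1.} $A=\operatorname{diag}(a_j(x_j))$ and $\mu=(\mu_j(x_j))$, with $a_j\ge1/M$, $\|a_j\|_{C^s}\le M$ and $|\mu_j(0)|+\|\mu_j'\|_{C^{s-2}}\le M$.

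\medskip\noindent\textbf{C2.} $r(x)=e^{b^\top x}$ with $|b|\le M$. Also $\lambda\ge1/M$ and $\|\lambda\|_{C^s[0,\tau]}\le M$.

\medskip\noindent\textbf{C3.} One of the following holds.
\begin{itemize}
\item[(i)] $\nu$ is supported in $[-M,M]^p$, and $\mu_j(z)\le M$ for all $j$ and all $z\ge0$.
\item[(ii)] $p=1$, $|b|\ge1/M$, and $\nu$ has a density $e^{-\Phi}$ with $|\Phi'(0)|+\|\Phi''\|_{C^{s-2}}\le M$ and $\int e^{z^2/M}d\nu\le M$.
\end{itemize}

Let $\Theta$ be the set of all $\theta=(a,\mu,b,\lambda,\nu)$ satisfying C1--C3. We give it the topology of locally uniform convergence of the functions, convergence of $b$ and weak convergence of $\nu$. It is compact by the theorems of Arzel\`a--Ascoli and Prokhorov.

\begin{remark}
Brownian motion with drift and mean-reverting Ornstein--Uhlenbeck processes are included. Condition C3(i) allows any dependence at entry, and also a fixed starting value. Condition C3(ii) covers normal entry laws. None of the conditions concerns identifiability or an information matrix, and $\lambda$ may be constant.
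\end{remark}

\begin{theorem}\label{thm1}
There is a finite list of test tuples, depending only on $(p,s,M,\tau)$, for which the estimators of Section \ref{procedure} have the following properties. Uniformly over $\theta\in\Theta$,
\[
\sqrt n(\hat b-b)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_\theta(O_i)+o_P(1),
\]
where $O_i$ is the $i$th observation, $\E_\theta\varphi_\theta=0$ and $\sup_\theta\E_\theta|\varphi_\theta|^4<\infty$. For each $\theta\in\Theta$, $\sqrt n(\hat b-b,\hat\Lambda-\Lambda)$ converges weakly in $\R^p\times\ell^\infty[0,\tau]$ to a centred Gaussian limit.
\end{theorem}

The list is obtained by compactness and is not explicit. Any finite list containing it also works.

Next fix a coordinate $j$ and a point $z_*$. Call $\theta$ \emph{locally dependent} at $z_*$ if $t\mapsto\partial_z\log\bar u(t,z_*)$ is not constant on $(0,\tau)$. For $p=1$ this says that $\partial_t\partial_z\log f(\cdot,z_*)\not\equiv0$. The condition is open in $\theta$. Under C3(i) it holds on an open dense subset of the complement of the support of $Z_j(0)$. Under C3(ii) it holds whenever $bz_*$ is large enough. Both facts are shown in Section \ref{keyproof}.

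\begin{theorem}\label{thm2}
(1) Let $\Theta_*\subset\Theta$ be a compact set of models that are locally dependent at $z_*$. There are estimators such that, uniformly over $\Theta_*$,
\[
\hat a_j-a_j(z_*)=O_P\big(n^{-s/(2s+3)}\big),\qquad \hat\mu_j-\mu_j(z_*)=O_P\big(n^{-(s-1)/(2s+3)}\big).
\]
(2) Let $p=1$. Suppose that $\theta_0\in\Theta$ satisfies the bounds on $a$ and $\mu$ with a constant smaller than $M$, and that its entry law has a positive $C^s$ density near $z_*$. There is $c_1>0$ such that, for every neighbourhood $\mathcal N$ of $\theta_0$ in $\Theta$,
\[
\liminf_{n\to\infty}\ \inf_{\hat a}\ \sup_{\theta\in\mathcal N}\ \Pr\nolimits_\theta\big(|\hat a-a(z_*)|\ge c_1n^{-s/(2s+3)}\big)>0 .
\]
The same holds for $\mu(z_*)$ with rate $n^{-(s-1)/(2s+3)}$. Both bounds remain valid when $b$, $\lambda$ and $\nu$ are known.
\end{theorem}

Under C3(i), part (2) extends to $p>1$ by adjoining independent coordinates with zero regression coefficients.

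For the last theorem we drop C1--C3 and allow $0<\tau\le\infty$. The conditions are now as follows.

\medskip\noindent\textbf{C4.} $A$, $\mu$ and $r>0$ are smooth, and $\lambda>0$ is $C^1$ on $[0,\tau)$. The functions $A$ and $\mu$ are globally Lipschitz, and $A$ is bounded and uniformly positive definite. One of the following holds.
\begin{itemize}
\item[(i)] $p=1$, and there is no open interval on which $\nu$ has a positive continuous density.
\item[(ii)] $\nu$ is a point mass, $L=m^{-1}\nabla\cdot(mA\nabla)$ for a smooth $m>0$, and $A_{ij}=R_{ij}\sigma_i(x_i)\sigma_j(x_j)$ for a correlation matrix $R$ and positive functions $\sigma_i$.
\item[(iii)] As in (ii), but with $A=a(x)I_p$ for a scalar function $a$.
\end{itemize}

\noindent\textbf{C5.} One of the following holds: (i) $\tau=\infty$ and $T<\infty$ almost surely; (ii) $\log r$ is bounded; (iii) $\log r$ is linear.

\begin{theorem}\label{thm3}
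Suppose that two models \eqref{model} satisfy the same alternative of C4 and the same alternative of C5. If they give the same law to the data \eqref{data}, then they have the same $A$, $\mu$ and $\nu$, and the same hazard $\lambda(t)r(x)$ on $[0,\tau)\times\R^p$.
\end{theorem}

\begin{remark}
Theorems \ref{thm1} and \ref{thm3} share one idea. Two explanations of the same data have survivor densities whose ratio is a function of $t$ times a function of $x$. Subtracting their forward equations removes $\partial_tu$ and leaves an equation in space alone. Unless that equation is trivial, it limits how steep $u$ can be. Shortly after entry, a diffusion exceeds this limit outside the support of its entry law. For a Gaussian-type entry law the contradiction comes instead from the rapid loss of high-risk subjects.
\end{remark}

\section{Examples}

\begin{example}
Take $p=1$, $a=1$, $\mu=0$, $\lambda=1$, $b=1$ and $\nu=N(0,1)$. This model belongs to $\Theta$ if $M\ge3$. By \eqref{forward}, $\partial_t\partial_z\log u(0,z)=2z-e^z<0$. It is therefore locally dependent at every point. For each $z_*$, both parts of Theorem \ref{thm2} apply to its small closed neighbourhoods.
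\end{example}

\begin{example}[C5 cannot be dropped]
Take $p=1$, $a=1$ and $Z(0)=0$, and let $\phi_t$ be the $N(0,2t)$ density. Consider the two models
\[
\mu=0,\quad k=\frac1{1+e^t};\qquad\qquad \tilde\mu=\frac{2e^z}{1+e^z},\quad\tilde k=\frac1{1+e^z}.
\]
Substitution in \eqref{forward} gives $u=\frac12(1+e^{-t})\phi_t$ and $\tilde u=\frac12e^{-t}(1+e^z)\phi_t$. Both models have $f=\frac12e^{-t}\phi_t$. The hazard depends only on time in the first and only on the covariate in the second. Half of the subjects never have an event, and $\log\tilde r$ is neither bounded nor linear.
\end{example}

\begin{example}[The role of C4]
If $r=1$ and $Z$ is stationary, the data depend on the dynamics only through the stationary law. So some condition on the entry law is needed. Next take $p=2$, $A=I_2$, $Z(0)=0$ and a radial $r$. The drifts $\mu=\omega(-x_2,x_1)^\top$, $\omega\in\R$, all give the same $u$. So reversibility cannot simply be omitted.
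\end{example}

\section{Discussion}

Under C1--C3, one measurement at the event supports root-$n$ Cox regression without a parametric longitudinal model. Time-homogeneity does the work. For $p=1$, each density $u_\beta$ in \eqref{trial} solves a forward equation with a suitable time-dependent drift, so that equation alone would not restrict $\beta$.

Several questions remain. We have not shown that $\hat b$ is efficient, given a rule for choosing the test tuples, or studied finite-sample behaviour. For interacting coordinates and for a nonparametric $r$, we prove identification but no rates. Measurement error and the counting components of \citet{ZhengZZ} are not covered.

\appendix
\section{Proof of Theorems \ref{thm1}, \ref{thm2} \& \ref{thm3}}

Write $\cA=\partial_t+L-k$. By \eqref{forward} and the product rule, every $C^{1,2}$ function $w$ satisfies
\begin{equation}\label{product}
\partial_t(wu)=u\,\cA w+\nabla\cdot(wJ-uA\nabla w).
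\end{equation}

We use standard parabolic regularity \citep{LSU} and the formula of \citet{Var}, in the form given by \citet{Norris}. Let $L=m^{-1}\nabla\cdot(mA\nabla)$ on a connected open set, with $m$ and $A$ continuous and positive. Let $d$ be the intrinsic distance of the metric $A^{-1}$ on that set. Then the minimal heat kernel $p_t$ satisfies
\begin{equation}\label{varadhan}
-4t\log p_t(x,x')\to d(x,x')^2\qquad\text{as }t\to0,\text{ locally uniformly.}
\end{equation}
Every scalar generator in this paper has this form.

The proofs rest on three lemmas. The third is the main step.

\begin{lemma}\label{lem1}
Assume C1--C3.
\begin{itemize}
\item[(1)] $u$ is a positive classical solution of \eqref{forward}. For each compact interval $I\subset(0,\tau]$, its parabolic $C^{s/2,s}$ norm on $I\times\{x':|x'-x|\le1\}$ is at most $Ce^{-|x|^2/C}$, uniformly over $\Theta$.
\item[(2)] For $t>0$, $u$ and its derivatives of parabolic order less than $s$ depend continuously on $\theta$, locally uniformly.
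\item[(3)] If $w(x)$ is a polynomial times the exponential of a linear function, then $t\mapsto\int wu\,dx$ is $C^3$ on $[0,\tau]$.
\item[(4)] If $p=1$ and $\nu$ has a $C^s$ density on an open interval, then $u$ is locally $C^{s/2,s}$ up to $t=0$ on that interval.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem2}
Let $I$ be an open interval and let $\zeta>0$ be $C^{1,2}$ on $(0,t_0]\times I$. Suppose that
\[
\Big|\frac d{dt}\int\chi\zeta\,dz\Big|\le C_\chi\int_{\operatorname{supp}\chi}\zeta\,dz\qquad\text{for every }\chi\in C_c^\infty(I).
\]
Suppose also that, as $t\to0$, $\zeta(t,\cdot)$ converges vaguely to a measure that has a positive continuous density on no subinterval.
\begin{itemize}
\item[(1)] $\zeta'/\zeta$ is unbounded on $(0,t_0]\times I'$ for every subinterval $I'$.
\item[(2)] If $\alpha_0,\alpha_1\in C^1(I)$, and $(\alpha_1\zeta'+\alpha_0\zeta)'/\zeta$ is bounded on $(0,t_0]\times I'$ for every compact $I'\subset I$, then $\alpha_0=\alpha_1=0$.
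\end{itemize}
\end{lemma}

\begin{lemma}\label{lem3}
There are a finite list of test tuples and $c_0>0$ such that
\[
|\Psi(\beta)|\ge c_0|\beta-b|\qquad\text{for all }\theta\in\Theta\text{ and }\beta\in B .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem1}}

The drift has linear growth, and the martingale part of $Z$ has bounded quadratic variation. Gronwall's lemma and the exponential martingale inequality give
\begin{equation}\label{tail}
\sup_{\theta\in\Theta}\E\exp\Big(\sup_{t\le\tau}|Z(t)|^2/C\Big)<\infty .
\end{equation}
By It\^o's formula, the survivor law is a distributional solution of
\[
\partial_tu=\sum_j\big\{a_j\partial_j^2u+(2a_j'-\mu_j)\partial_ju+(a_j''-\mu_j')u\big\}-ku .
\]
Rescale a parabolic cylinder around $(t,x)$, of radius a small multiple of $e^{-M|x|}$, to unit size. The rescaled coefficients are bounded in $C^{(s-2)/2,s-2}$, uniformly in $x$ and $\theta$. Local boundedness and the interior Schauder estimates then bound the $C^{s/2,s}$ norm of $u$ on a smaller cylinder by $Ce^{C|x|}$ times its $L^1$ norm on the larger one. With \eqref{tail} this gives the bound in (1). Positivity follows from the strong maximum principle.

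If $\theta_l\to\theta$, the corresponding processes converge in law, since their coefficients are uniformly Lipschitz. The formula $\int wu\,dx=\E\{w(Z(t))e^{-\int_0^tk}\}$ gives weak convergence of the survivor laws. Part (1) and the Arzel\`a--Ascoli theorem then give (2).

For (3), the functions $w$, $\cA w$ and $\cA^2w$ are $C^{1,2}$, and they and their derivatives grow at most exponentially. By \eqref{tail}, Dynkin's formula $\frac d{dt}\int wu=\int(\cA w)u$ can be applied three times on $[0,\tau]$.

For (4), localize the coefficients and the entry density near a given point. The resulting Cauchy problem has a $C^{s/2,s}$ solution $u_1$. Near that point, $u-u_1$ extended by zero to $t<0$ is a distributional solution, so interior regularity applies to it. \qed

\subsection{Proof of Lemma \ref{lem2}}

(1) Suppose that $\zeta'/\zeta$ is bounded on $(0,t_0]\times I'$, with $I'$ compact. Take a nonzero $\chi\ge0$ supported in $I'$. Then $\zeta(t,z)/\int\chi\zeta\,dz$ lies between two positive constants on this set. Hence $\log\int\chi\zeta\,dz$ has a bounded time derivative. It follows that the functions $\log\zeta(t,\cdot)$ are uniformly bounded and uniformly Lipschitz on $I'$. They converge uniformly along a sequence $t\to0$. The limit measure then has a positive continuous density in the interior of $I'$, a contradiction.

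(2) Put $y=\zeta'/\zeta$. By assumption
\[
\alpha_1(y'+y^2)+(\alpha_1'+\alpha_0)y+\alpha_0'
\]
is bounded on compact intervals, uniformly in $t$. If $\alpha_1$ has no zero on some compact interval, then $y'\le-y^2/2+C$ there. A sufficiently large negative value of $y$ in the middle third would force blow-up before the right endpoint. A sufficiently large positive value would force blow-up before the left endpoint. So $y$ is bounded on the middle third, uniformly in $t$, contrary to (1). Thus $\alpha_1\equiv0$. Now $\alpha_0y$ is locally bounded, and (1) gives $\alpha_0\equiv0$. \qed

\subsection{Proof of Lemma \ref{lem3}}\label{keyproof}

\noindent\textbf{Part 1: reduction to an equation in space.}
Write $\beta=b-\epsilon v$ with $|v|=1$ and $0\le\epsilon\le2M+1$. Since $\Psi_\iota(b)=0$,
\[
D_\iota(\theta,\epsilon,v):=-\int_0^1v^\top\nabla\Psi_\iota(b-q\epsilon v)\,dq
\]
equals $\Psi_\iota(\beta)/\epsilon$ when $\epsilon>0$. By Lemma \ref{lem1} it is continuous on the compact set of triples $(\theta,\epsilon,v)$. It is enough to show that at each triple some $D_\iota$ is nonzero, because a finite subcover then gives the list and $c_0$.

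Fix a triple, choose $j$ with $v_j\ne0$, and suppose that every $D_\iota$ vanishes. We have $u_\beta=Hu$, where
\[
H=c(t)e^{\epsilon v^\top x},\qquad c=\frac{\lambda}{\lambda_\beta}=\frac{S}{\int e^{\epsilon v^\top x}u\,dx}.
\]
For $\epsilon>0$ put $\cV=(\cA H+k)/(\epsilon H)$. Explicitly,
\begin{equation}\label{V1}
\cV=\epsilon^{-1}\big(\dot c/c-\lambda e^{b^\top x}+\lambda_\beta e^{\beta^\top x}\big)+v^\top\mu+\epsilon v^\top Av .
\end{equation}
For $\epsilon=0$ define $\cV$ as the limit of this expression,
\begin{equation}\label{V0}
\cV=v^\top\mu-\dot\vartheta-\lambda e^{b^\top x}(v^\top x-\vartheta),\qquad\vartheta(t)=\E\{v^\top Z(t)\mid T>t\}.
\end{equation}
By Lemma \ref{lem1}(3), $c>0$ and $\vartheta$ are $C^3$ on $[0,\tau]$.

Let $\zeta=\bar u_\beta$ and $V=\overline{\cV u_\beta}/\zeta$. Apply \eqref{product} with $w=H$ and integrate over $x_{-j}$. This gives
\begin{equation}\label{marginal}
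\partial_t\zeta+\bar f=\epsilon V\zeta+\big\{(a_j\zeta)'-(\mu_j+2\epsilon v_ja_j)\zeta\big\}' .
\end{equation}
Put $Q=-\int_z^\infty V\zeta\,dz'$. By \eqref{UG2} and \eqref{marginal}, $G_\psi-\epsilon\int\psi\lambda_\beta Q\,dt$ is a combination of $U_\psi$ and $U'_\psi$ with coefficients independent of $\psi$. Therefore
\[
D_\iota=\int\chi(z)\det\Big(\int\psi_i\lambda_\beta\zeta\,dt,\ \int\psi_i\lambda_\beta\zeta'\,dt,\ \int\psi_i\lambda_\beta Q\,dt\Big)_{i=1,2,3}dz .
\]
This also holds at $\epsilon=0$, by dominated convergence. Since all these numbers vanish, the functions $\zeta(\cdot,z)$, $\zeta'(\cdot,z)$ and $Q(\cdot,z)$ are linearly dependent on $(0,\tau)$ for every $z$.

Let $\mathcal O$ be the open set of $z$ at which the first two are independent. On $\mathcal O$ we have $Q=\alpha_1(z)\zeta'+\alpha_0(z)\zeta$. Cramer's rule at two suitable times shows that $\alpha_0$ and $\alpha_1$ are $C^2$. Differentiation gives
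\begin{equation}\label{space}
(\alpha_1\zeta'+\alpha_0\zeta)'=V\zeta\qquad\text{on }(0,\tau)\times\mathcal O .
\end{equation}
We derive a contradiction under each alternative of C3.

\medskip\noindent\textbf{Part 2: condition C3(i).}
Let $\pi(t,z)$ be the density of $Z_j(t)$ without killing. We first show that each compact interval $I$ has a $t_I>0$ such that, for $t\le t_I$, $z\in I$ and $q>0$,
\begin{equation}\label{conditional}
\int e^{q|x_{-j}|}u\,dx_{-j}\le C_q\pi,\qquad\int_{[-M-1,M+1]^{p-1}}u\,dx_{-j}\ge\frac{\pi}{2}.
\end{equation}
Here $C_q$ does not depend on $I$. When $p=1$, both integrals mean $u$.

The first inequality follows by ignoring the killing. Given $Z(0)$, the other coordinates are independent of $Z_j$, and their exponential moments are uniformly bounded.

For the second, let $\pi^N$ be the density of $Z_j(t)$ on the event that $Z_j$ has not left $(-N,N)$. Given $Z(0)$, the other coordinates stay in $[-M-1,M+1]$ up to time $t$ with probability tending uniformly to one as $t\to0$. On these two events the hazard is bounded. So the second integral is at least $(1-o(1))\pi^N$. If $p_t$ is the transition density of $Z_j$, the strong Markov property gives
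\[
\pi-\pi^N\le\max_{\pm}\sup_{t'\le t}p_{t'}(\pm N,z),\qquad\text{while}\qquad\pi\ge\min_{|z_0|\le M}p_t(z_0,z).
\]
Take $N$ so large that the distance $d$ from $\pm N$ to $I$ exceeds every distance between a point of $[-M,M]$ and a point of $I$. Then \eqref{varadhan} gives $\pi^N/\pi\to1$ uniformly on $I$. This proves \eqref{conditional}.

Consequently, for $t\le t_I$ and $z\in I$, each exponential moment of $x_{-j}$ under the probability density $u_\beta/\zeta$ is bounded by a constant independent of $I$. Hence $V$ and $\bar f/\zeta$ are bounded on $(0,t_I]\times I$. By \eqref{marginal}, $\zeta$ satisfies the differential inequality of Lemma \ref{lem2}. Also $\zeta\le C\pi$ on this set, so $\zeta\to0$ vaguely outside the support of $Z_j(0)$.

On any interval disjoint from $\mathcal O$, the ratio $\zeta'/\zeta$ is independent of $t$ and hence locally bounded. Lemma \ref{lem2}(1) therefore shows that $\mathcal O$ is dense outside the support of $Z_j(0)$. For $\epsilon=0$, this is the first fact stated before Theorem \ref{thm2}. By Lemma \ref{lem2}(2) and \eqref{space}, $\alpha_0=\alpha_1=0$ on $\mathcal O\cap\{|z|>M\}$. By continuity,
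\[
V(t,z)=0\qquad\text{for }0<t<\tau,\ |z|>M .
\]

For each such $z$, evaluate this identity at a time small enough for \eqref{conditional} to hold. Below, $C_1(z)$ and $C_2(z)$ lie between two fixed positive constants, the lower bound coming from Jensen's inequality.

If $\epsilon>0$, then \eqref{V1} gives
\[
\big|C_1(z)e^{b_jz}-C_2(z)e^{\beta_jz}\big|\le C(1+|z|).
\]
Since $b_j\ne\beta_j$, the left side grows exponentially in at least one of the directions $z\to\pm\infty$. This is a contradiction.

If $\epsilon=0$, then \eqref{V0} gives
\[
\mu_j(z)+O(1)=e^{b_jz}\{C_1(z)z+O(1)\}.
\]
For $b_j\ne0$ this contradicts the linear growth of $\mu_j$. For $b_j=0$ it implies $\mu_j(z)\to\infty$ as $z\to\infty$, contrary to C3(i).

\medskip\noindent\textbf{Part 3: condition C3(ii).}
Now $p=1$, $\zeta=u_\beta$ and $V=\cV$. We treat $b>0$ and let $z\to\infty$. The case $b<0$ is symmetric. Write $r=e^{bz}$, and let $O^*(\cdot)$ denote a bound up to a polynomial factor in $z$.

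Put $\cE(z)=e^{\max(b,\beta)z}$ if $\epsilon>0$, and $\cE(z)=ze^{bz}$ if $\epsilon=0$. By \eqref{V1} and \eqref{V0}, $V(0,z)$ has constant sign for large $z$, and
\begin{equation}\label{Vsize}
|V(0,z)|\ge\cE(z)/C,\qquad|\dot V(0,z)|+|\ddot V(0,z)|\le C\cE(z).
\end{equation}
The function $\ell=\log u$ satisfies
\begin{align*}
\dot\ell&=a(\ell''+\ell'^2)+(2a'-\mu)\ell'+a''-\mu'-\lambda r,\\
\ddot\ell&=a(\dot\ell''+2\ell'\dot\ell')+(2a'-\mu)\dot\ell'-\dot\lambda r .
\end{align*}
Since $s>6$, Lemma \ref{lem1}(4) lets us evaluate these equations, and the derivatives used below, at $t=0$. There $\ell=-\Phi$. So $\dot\ell+\lambda(0)r$ and its first four $z$-derivatives are $O^*(1)$. Likewise $\ddot\ell$ and its first two $z$-derivatives are $O^*(r)$.

Set $y_1=\zeta'/\zeta=\ell'+\epsilon v$ and $y_2=\zeta''/\zeta=y_1'+y_1^2$. At $t=0$ both are $O^*(1)$, and
\begin{align*}
\dot y_1&=-b\lambda(0)r+O^*(1),&\dot y_2&=O^*(r),\\
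\ddot y_1&=O^*(r),&\ddot y_2&=2b^2\lambda(0)^2r^2+O^*(r).
\end{align*}
In particular $\dot y_1\ne0$ for large $z$, so $\mathcal O$ contains a half-line. This is the second fact stated before Theorem \ref{thm2}. With $\alpha_*=\alpha_1'+\alpha_0$, equation \eqref{space} reads
\begin{equation}\label{space2}
\alpha_1y_2+\alpha_*y_1+\alpha_*'-\alpha_1''=V .
\end{equation}
Its first two time derivatives at $t=0$ form a linear system for $(\alpha_1,\alpha_*)$. The determinant is
\[
\dot y_2\ddot y_1-\dot y_1\ddot y_2=2b^3\lambda(0)^3r^3(1+o(1)).
\]
Cramer's rule and \eqref{Vsize} give $\alpha_1=O^*(\cE/r^2)$ and $\alpha_*=O^*(\cE/r)$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty(-1,1)$. Integrate \eqref{space2} at $t=0$ against $\chi(\cdot-z)$, and move the derivatives in $\alpha_*'-\alpha_1''$ onto $\chi$. The left side is then $O^*(\cE(z)/r(z))$. By \eqref{Vsize}, the right side is at least $\cE(z)/C$ in absolute value. This is impossible for large $z$. \qed

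\subsection{Proof of Theorem \ref{thm1}}\label{proof1}

Use the list of Lemma \ref{lem3}. All stochastic orders below are uniform over $\Theta$. For each tuple in the list,
\[
\Psi_\iota(\beta)=\iint\Gamma(t,z,X_\beta(t,z))\,dt\,dz,\qquad
X_\beta=\big((U_{\psi_i},U'_{\psi_i})_{i\le3},F_{\beta j},F_{0j},g_\beta,\dot g_\beta,g_0,S\big).
\]
The integral is over a compact rectangle in $(0,\tau)\times\R$. The function $\Gamma$ is smooth where $g_\beta$ and $S$ are positive. By Lemma \ref{lem1} and compactness, $X_\beta$ is bounded and these two components are bounded away from zero.

\medskip\noindent\textbf{Uniform approximation.}
Consider any component of the estimate $\hat X_\beta$ other than $\hat S$, or its gradient in $\beta$. Its bias is $O(h^{s/2-1})=o(n^{-1/4})$ by Lemma \ref{lem1}(1). It is an average of independent terms with $q$th absolute moments $O(h^{1-2q})$ for every $q\ge2$. Rosenthal's inequality bounds its centred $L^q$ norm by $C_q(nh^3)^{-1/2}=C_qn^{-(1-3\kappa)/2}$, and $(1-3\kappa)/2>1/4$.

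The Lipschitz constants in $(t,z,\beta)$ are $O_P(n^C)$. Markov's inequality with $q$ large, and a union bound over a grid of polynomial size, give a uniform error $o_P(n^{-1/4})$. Also $\|\hat S-S\|_\infty=O_P(n^{-1/2})$. Hence $\sup|\hat X_\beta-X_\beta|=o_P(n^{-1/4})$, and
\begin{equation}\label{uniform}
\sup_{\beta\in B}\big(|\hat\Psi-\Psi|+|\nabla\hat\Psi-\nabla\Psi|\big)=o_P(n^{-1/4}).
\end{equation}

\noindent\textbf{Linearization.}
Expand $\Gamma$ about $X_b$. The quadratic remainder is $o_P(n^{-1/2})$. In the linear term, integrate by parts to remove the derivatives from $\hat U'-U'$ and $\partial_t(\hat g_b-g_b)$. By Fubini's theorem the linear term becomes
\[
\iint\phi_1(\hat f_{bj}-f_{bj})+\iint\phi_2(\hat f_{0j}-f_{0j})+\int\phi_3(\hat S-S).
\]
The functions $\phi_l$ are uniformly bounded and Lipschitz, and vanish for $t$ outside a compact subset of $(0,\tau)$. By Lemma \ref{lem1}(1), the mean of this expression is $O(h^{s/2})=o(n^{-1/2})$.

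The integral $\iint\phi_1\hat f_{bj}$ is the sample mean of $e^{-b^\top Z_T}$ times a smoothed version of $\phi_1$, evaluated at $(T,Z_{T,j})$. Replacing the smoothed version by $\phi_1$ changes the centred mean by $O_P(hn^{-1/2})$. The same applies to $\phi_2$, and the third term is already a centred sample mean. Thus
\[
\hat\Psi(b)=\frac1n\sum_{i=1}^n\xi_\theta(O_i)+o_P(n^{-1/2}),
\]
where $\xi_\theta$ is centred and has uniformly bounded fourth moments.

\medskip\noindent\textbf{The estimators.}
Lemma \ref{lem3}, \eqref{uniform} and the inequality $|\hat\Psi(\hat b)|\le|\hat\Psi(b)|$ give $\hat b-b=o_P(n^{-1/4})$. So $\hat b$ is interior to $B$ with probability tending to one. The Jacobian $D=\nabla\Psi(b)$ satisfies $|Dv|\ge c_0|v|$ by Lemma \ref{lem3}, and the second derivatives of $\Psi$ are uniformly bounded. Hence
\[
\hat\Psi(\hat b)=\hat\Psi(b)+D(\hat b-b)+o_P(n^{-1/2}).
\]
The first-order condition $\nabla\hat\Psi(\hat b)^\top\hat\Psi(\hat b)=0$ now gives the stated expansion, with $\varphi_\theta=-(D^\top D)^{-1}D^\top\xi_\theta$.

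Finally, let $N_\beta(t)=\E\{e^{-\beta^\top Z_T}1(T\le t)\}$ and let $\hat N_\beta$ be its sample version. Then
\[
\Lambda(t)=\int_0^t\frac{dN_b}{S},\qquad\hat\Lambda(t)=\int_0^t\frac{d\hat N_{\hat b}}{\hat S_-}.
\]
The functions $e^{-\beta^\top Z_T}1(T\le t)$, for $\beta\in B$ and $t\le\tau$, form a VC-subgraph class. Its envelope is square integrable by \eqref{tail}. The map $\beta\mapsto N_\beta$ is differentiable in the supremum norm. So $\sqrt n(\hat b-b,\hat N_{\hat b}-N_b,\hat S-S)$ has a centred Gaussian limit. Since $S(\tau)>0$, the Hadamard differentiability of the integration map \citep[Lemma 20.10]{vdV} and the delta method complete the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}

In this proof $\delta=n^{-1/(2s+3)}$.

\medskip\noindent\textbf{Part 1: upper bounds.}
Take nonzero nonnegative $\psi_1,\psi_2\in C_c^\infty(0,\tau)$. Write $U_i$ and $G_i$ for the functions \eqref{UG} at $\beta=b$, and put $\rho=U_1/U_2$ and $q=a_jU_2$. By \eqref{flux},
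\begin{equation}\label{ratio}
q\rho'=G_1-\rho G_2,\qquad G_2=q'-\mu_jU_2 .
\end{equation}
Near $z_*$, Lemma \ref{lem1} gives uniform bounds for $U_i$ in $C^s$ and for $G_i$ in $C^{s+1}$. It also gives a positive lower bound for $U_2$. The first equation of \eqref{ratio} then bounds $\rho$ in $C^{s+1}$, one derivative more than $U_i$. Where $\rho'\ne0$,
\begin{equation}\label{inverse}
q=\frac{G_1-\rho G_2}{\rho'},\qquad a_j=\frac q{U_2},\qquad
\mu_j=\frac1{U_2}\Big(\frac{G_1'-\rho G_2'-q\rho''}{\rho'}-2G_2\Big).
\end{equation}
Under local dependence, $\rho'(z_*)\ne0$ when $\psi_1$ and $\psi_2$ are concentrated near two suitable times. By compactness, there are finitely many pairs over which the maximum of $|\rho'(z_*)|$ is bounded away from zero on $\Theta_*$. For each pair we estimate the quantities in \eqref{inverse} at $z_*$.

Put $w_i=(Z_{T_i,j}-z_*)/\delta$. Let $\Pi$ be the polynomial of degree at most $\lceil s\rceil$ that solves
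\[
\frac1{n\delta}\sum_{i:\,T_i\le\tau,\ |w_i|\le1}e^{-\hat b^\top Z_{T_i}}\{\psi_1(T_i)-\psi_2(T_i)\Pi(w_i)\}\,w_i^l=0,\qquad l=0,\dots,\lceil s\rceil .
\]
The matrix of this system converges in probability to the positive definite matrix $U_2(z_*)\big(\int_{-1}^1w^{l+l'}dw\big)_{l,l'}$.

Replace $\hat b$ by $b$, and $\Pi$ by the Taylor polynomial $\Pi_0$ of $w\mapsto\rho(z_*+\delta w)$. The left side then has mean
\[
\int_{-1}^1U_2(z_*+\delta w)\{\rho(z_*+\delta w)-\Pi_0(w)\}w^l\,dw=O(\delta^{s+1})
\]
and standard deviation $O((n\delta)^{-1/2})=O(\delta^{s+1})$. Restoring $\hat b$ adds $O_P(n^{-1/2})$. Therefore $\hat\rho^{(l)}=\delta^{-l}\Pi^{(l)}(0)$ estimates $\rho^{(l)}(z_*)$ with error $O_P(\delta^{s+1-l})$, for $l=0,1,2$.

The sample mean of $e^{-\hat b^\top Z_T}\psi_2(T)K_\delta(z_*-Z_{T,j})$ estimates $U_2(z_*)$ with error $O_P(\delta^s)$.

The expansion of Section \ref{proof1} also applies to $\hat G_i(z;b)$ at a single point $z$. The functions $\phi_l$ now have a jump at $z$, but they remain bounded. The variance of the linear term is therefore $O(1/n)$, and its mean is $o(n^{-1/2})$. The $\beta$-gradient of $\hat G_i$ is $O_P(1)$. Hence $\hat G_i(z;\hat b)-G_i(z)=O_P(n^{-1/2})$ for every deterministic $z$ near $z_*$, with constants that do not depend on $z$. Interpolate these estimates by a polynomial at the points $z_*+l\delta$, $0\le l\le\lceil s\rceil$. Its derivative estimates $G_i'(z_*)$ with error $O(\delta^s)+O_P(n^{-1/2}/\delta)=O_P(\delta^s)$.

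Choose the pair with the largest $|\hat\rho'|$ and substitute in \eqref{inverse}. All inputs have error $O_P(\delta^s)$, except for $\hat\rho''$, which has error $O_P(\delta^{s-1})$ and enters only the formula for $\mu_j$. All these bounds are uniform over $\Theta_*$. This proves (1).

\medskip\noindent\textbf{Part 2: lower bounds.}
Let $u$, $J$, $f$ and $k$ refer to $\theta_0$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi''(0)\chi'''(0)\ne0$. For a small fixed $\epsilon>0$, put
\[
\gamma(z)=\epsilon\delta^{s+2}\chi\Big(\frac{z-z_*}\delta\Big),\qquad\tilde a=a(1+\gamma''),\qquad\tilde\mu=\mu(1+\gamma'')+a\gamma''' .
\]
Let $\tilde\theta$ have these coefficients and the same $b$, $\lambda$ and $\nu$. The perturbations of $a$ and $\mu$ have norms $O(\epsilon)$ in $C^s$ and $C^{s-1}$, and tend uniformly to zero. So $\tilde\theta\in\mathcal N$ for large $n$. At $z_*$ they have exact orders $\delta^s$ and $\delta^{s-1}$. The flux operator is only rescaled:
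\[
(\tilde aw)'-\tilde\mu w=(1+\gamma'')\{(aw)'-\mu w\}.
\]

The two volatilities differ, so Girsanov's theorem does not apply directly. We construct a third, time-dependent model that has volatility $\tilde a$ and exactly the observed law of $\theta_0$. By Lemma \ref{lem1}, $u$ is $C^{s/2,s}$ and bounded below on $[0,\tau]$ times a neighbourhood of $z_*$. Define
\[
Y=-\frac{\gamma J}a,\qquad u^\sharp=u+Y',\qquad k^\sharp=\frac f{u^\sharp},\qquad
e=\frac{(\tilde au^\sharp)'-\tilde\mu u^\sharp-J-\dot Y}{u^\sharp}.
\]
The functions $Y'$ and $\dot Y$ are $O(\delta^{s+1})$, and $(aY')'-\mu Y'=-\gamma''J+O(\delta^{s+1})$. Hence $u^\sharp>0$ for large $n$, and
\[
eu^\sharp=(1+\gamma'')(1-\gamma'')J-J+O(\delta^{s+1})=O(\delta^{s+1}).
\]
Thus $e$, $k^\sharp-k$ and $u^\sharp-u$ are $O(\delta^{s+1})$, and they vanish for $|z-z_*|>\delta$. By construction,
\[
\partial_tu^\sharp=\big\{(\tilde au^\sharp)'-(\tilde\mu+e)u^\sharp\big\}'-k^\sharp u^\sharp .
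\]
The initial value is the probability measure $\nu^\sharp=\nu+Y'(0,z)\,dz$. Pairing with the solution of the backward equation, which is justified by the Gaussian tails of $u^\sharp$, shows that $u^\sharp$ is the survivor density of the model $(\tilde a,\tilde\mu+e,k^\sharp,\nu^\sharp)$. Since $k^\sharp u^\sharp=f$, this model has the same observed law as $\theta_0$.

By Girsanov's theorem and the likelihood formula for hazards, the Kullback--Leibler divergence of its killed path law from that of $\tilde\theta$ is
\[
\mathrm{KL}(\nu^\sharp,\nu)+\int_0^\tau\!\!\int\Big\{\frac{e^2}{4\tilde a}+k^\sharp\log\frac{k^\sharp}k-k^\sharp+k\Big\}u^\sharp\,dz\,dt=O(\delta^{2s+3})=O(1/n).
\]
The observation is a function of the killed path. So the divergence between the laws of $n$ observations under $\theta_0$ and $\tilde\theta$ stays bounded. The two-point bound \citep[Theorem 2.2]{Tsy} gives (2). \qed

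\subsection{Proof of Theorem \ref{thm3}}

Mark the second model by tildes. Both survivor densities are positive classical solutions of their forward equations, by interior regularity. Since $ku=\tilde k\tilde u$,
\[
\tilde u=Hu,\qquad H=c(t)\eta(x),\qquad c=\lambda/\tilde\lambda,\qquad\eta=r/\tilde r .
\]
Put $w=H-1$. The survival functions agree, so $\int wu\,dx=0$. Subtracting the forward equations gives $\partial_t(wu)=\nabla\cdot(\tilde J-J)$. By \eqref{product},
\begin{equation}\label{difference}
u\,\cA w=\nabla\cdot\Delta,\qquad\Delta=\tilde J-HJ+uA\nabla H .
\end{equation}
The function $\cA w$ is locally bounded up to $t=0$.

\medskip\noindent\textbf{Part 1: $\tilde A=A$ and $\Delta=0$.}
Under C4(i), $\Delta=c(t)(\alpha_1u'+\alpha_0u)$ for smooth functions $\alpha_0(z)$ and $\alpha_1=\eta(\tilde a-a)$. Lemma \ref{lem2}(2), applied to $\zeta=u$, gives the claim.

Under C4(ii) or (iii), let $x_0$ be the starting point and put $d(x)=d(x_0,x)$. The density $u$ is at most the transition density without killing. For small $t$ it is at least $e^{-Ct}$ times the Dirichlet transition density of any fixed ball. Taking the ball large, \eqref{varadhan} gives
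\begin{equation}\label{killedvar}
-4t\log u(t,x)\to d(x)^2 .
\end{equation}
Since $\log H$ is locally bounded, $\tilde d=d$. In particular $\tilde x_0=x_0$.

Under (iii), $a|\nabla d|^2=1=\tilde a|\nabla d|^2$ almost everywhere, so $\tilde A=A$. Under (ii), $d^2=y^\top R^{-1}y$ in the coordinates $y_j=\int_{x_{0j}}^{x_j}dz/\sigma_j(z)$. Restricting to the coordinate axes through $x_0$ shows that $\tilde y_j$ is a positive multiple of $y_j$. Both metrics are therefore constant quadratic forms in $y$. They have the same distance from the origin, so $\tilde A=A$ in this case too.

Reversibility gives $J=A\nabla u-uA\nabla\log m$, and likewise for $\tilde J$. Hence
\[
\Delta=Hu\,A\nabla\omega,\qquad\omega=\log(\eta^2m/\tilde m).
\]
By \eqref{difference}, $(A\nabla\omega)^\top\nabla\log u$ is locally bounded, uniformly as $t\to0$. Integrating along an integral curve of $A\nabla\omega$ and using \eqref{killedvar}, we find that $d$ is constant on that curve.

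The metric is complete, so every point is joined to $x_0$ by a minimizing geodesic. At interior points of this geodesic $d$ is smooth, and the unit velocity is $A\nabla d$. The derivative of $\omega$ along the geodesic is then $(A\nabla\omega)^\top\nabla d=0$. So $\omega$ is constant and $\Delta=0$.

\medskip\noindent\textbf{Part 2: $H=1$.}
By Part 1, $\cA w=0$. By It\^o's formula,
\[
\mathcal M_t=1+w(t,Z(t))\,1(T>t)
\]
is a positive local martingale. Its mean is $1+\int wu\,dx=1$ for $0<t<\tau$, so it is a martingale on that interval. We treat the alternatives of C5 in turn.

(i) For $t<t'$,
\[
\int|w|u(t,x)\,dx=\E|\mathcal M_t-1|\le\E|\mathcal M_{t'}-1|\le2S(t').
\]
Letting $t'\to\infty$ gives $w=0$.

(ii) Let $\eta_-=\inf\eta>0$ and $\eta_+=\sup\eta<\infty$. Put
\[
w_+(t)=\sup_xw=c(t)\eta_+-1,\qquad w_-(t)=\sup_x(-w)=1-c(t)\eta_- .
\]
Both are nonnegative, because $\int wu\,dx=0$. Fix $0<t<t'<\tau$. Since $r$ is bounded away from zero, the conditional probability of surviving from $t$ to $t'$ is at most some $q<1$. The martingale property and the positivity of $u$ give $w_\pm(t)\le q\,w_\pm(t')$. But $\eta_-w_++\eta_+w_-=\eta_+-\eta_-$ at every time. Therefore
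\[
\eta_+-\eta_-\le q(\eta_+-\eta_-),
\]
and $\eta$ is constant. Now $\int wu\,dx=0$ gives $w=0$.

(iii) Write $r=e^{b^\top x}$, $\tilde r=e^{\tilde b^\top x}$ and $v=b-\tilde b$. The equation $\cA w=0$ reads
\[
\lambda e^{b^\top x}-\tilde\lambda e^{\tilde b^\top x}=\dot c/c+v^\top Av+v^\top\mu .
\]
If $v\ne0$, the left side grows exponentially along some ray, while the right side grows at most linearly. So $\eta=1$, and again $w=0$.

In every case $\tilde u=u$ and $\tilde k=k$. Letting $t\to0$ gives $\tilde\nu=\nu$. Finally, $0=\Delta=\tilde J-J=(\mu-\tilde\mu)u$, so $\tilde\mu=\mu$. \qed

\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{AG}
Andersen P.K. and Gill R.D. Cox's regression model for counting processes: a large sample study. \emph{Annals of Statistics}, 10:1100--1120, 1982.

\bibitem[Cox(1972)]{Cox}
Cox D.R. Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B}, 34:187--220, 1972.

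\bibitem[Doob(1957)]{Doob}
Doob J.L. Conditional Brownian motion and the boundary limits of harmonic functions. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 85:431--458, 1957.

\bibitem[Dupuy et~al.(2006)]{DGM}
Dupuy J.-F., Grama I. and Mesbah M. Asymptotic theory for the Cox model with missing time-dependent covariate. \emph{Annals of Statistics}, 34:903--924, 2006.

\bibitem[Gobet et~al.(2004)]{GHR}
Gobet E., Hoffmann M. and Rei{\ss} M. Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Annals of Statistics}, 32:2223--2253, 2004.

\bibitem[Guan et~al.(2025)]{Guan}
Guan V., Janssen J., Lanzetti N., Terpin A., Schiebinger G. and Robeva E. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770, 2025.

\bibitem[Hansen and Scheinkman(1995)]{HS}
Hansen L.P. and Scheinkman J.A. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica}, 63:767--804, 1995.

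\bibitem[Ladyzhenskaya et~al.(1968)]{LSU}
Ladyzhenskaya O.A., Solonnikov V.A. and Ural'tseva N.N. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem[Newey(1994)]{Newey}
Newey W.K. Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory}, 10:233--253, 1994.

\bibitem[Nickl and Seizilles(2025)]{NS}
Nickl R. and Seizilles F. Inferring diffusivity from killed diffusion. arXiv:2503.14978, 2025.

\bibitem[Norris(1997)]{Norris}
Norris J.R. Heat kernel asymptotics and the distance function in Lipschitz Riemannian manifolds. \emph{Acta Mathematica}, 179:79--103, 1997.

\bibitem[Tsiatis and Davidian(2001)]{TD}
Tsiatis A.A. and Davidian M. A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. \emph{Biometrika}, 88:447--458, 2001.

\bibitem[Tsybakov(2009)]{Tsy}
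Tsybakov A.B. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart A.W. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Varadhan(1967)]{Var}
Varadhan S.R.S. On the behavior of the fundamental solution of the heat equation with variable coefficients. \emph{Communications on Pure and Applied Mathematics}, 20:431--455, 1967.

\bibitem[Woodbury and Manton(1977)]{WM}
Woodbury M.A. and Manton K.G. A random-walk model of human mortality and aging. \emph{Theoretical Population Biology}, 11:37--48, 1977.

\bibitem[Wulfsohn and Tsiatis(1997)]{WT}
Wulfsohn M.S. and Tsiatis A.A. A joint model for survival and longitudinal data measured with error. \emph{Biometrics}, 53:330--339, 1997.

\bibitem[Zeng and Cai(2005)]{ZC}
Zeng D. and Cai J. Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. \emph{Annals of Statistics}, 33:2132--2163, 2005.

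\bibitem[Zhang et~al.(2018)]{ZhangZZ}
Zhang X., Zhao X. and Zheng Y. A novel approach to estimate the Cox model with temporal covariates and its application to medical cost data. arXiv:1802.00665, 2018.

\bibitem[Zheng et~al.(2018)]{ZhengZZ}
Zheng Y., Zhao X. and Zhang X. A simulation-based approach to estimate joint model of longitudinal and event-time data with many missing longitudinal observations. arXiv:1809.00100, 2018.

\end{thebibliography}

\end{document}
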